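# Choosing scalings for long-step semidefinite path following is NP-hard to approximate within a factor of order n

Claude

*Autonomous unpublished manuscript*

**Abstract**

The long-step path-following algorithm of Monteiro and Zhang for semidefinite programming leaves one decision open at each iteration, namely a scaling matrix from the commutative class. Their analysis implies that the Nesterov–Todd scaling takes at most $O(n)$ times as many iterations as the best sequence of scalings. We show that, unless P = NP, no polynomial-time algorithm can improve the order of this factor. Fix the parameters of the algorithm, including the accuracy, and let an instance consist of rational data and a starting point in the large neighborhood. It is then NP-hard to distinguish instances on which a suitable first scaling makes every step a full step from instances on which every sequence of commutative scalings needs $\Omega(n)$ iterations to halve the duality gap. The instances have only $2\times2$ blocks, and the result also holds for block-diagonal scalings that need not be commutative.

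*Keywords:* Semidefinite programming; Long-step path following; Commutative class; Lower bounds; Inapproximability

## 1. Introduction

A primal-dual interior-point method for linear programming (LP) has many extensions to semidefinite programming (SDP), because the complementarity equation can be symmetrized in many ways. The best known give the AHO direction [1], the HKM direction and its dual [11,13,14], and the Nesterov–Todd (NT) direction [18]. Zhang [23] placed them in one family indexed by a scaling matrix $P$.

Monteiro and Zhang [15] identified the *commutative class* of scalings and extended to it the long-step algorithm of Kojima, Mizuno and Yoshise [12]. They proved that $O(\sqrt{\kappa_\infty}\,nL)$ iterations reduce the duality gap by a factor $2^{-L}$. Here $\kappa_\infty\ge1$ depends on the scalings used, and equals $1$ for the NT scaling. They also showed that at each iterate the admissible matrices $P^2$ form a convex cone of dimension at least $n$.

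Later work carried this analysis to symmetric cones [16,20], compared many directions by their properties and numerical behavior [21], and studied scalings for general cones through a worst-case complexity measure [8]. Muramatsu and Vanderbei [17] showed that, for affine-scaling methods, the direction can decide between convergence and failure.

The NT scaling minimizes the upper bound of [15], but it is computed from the iterate alone. A method that also examined the constraints could search the whole cone of scalings for a faster run. This paper asks how much such a search can be guaranteed to gain.

Our main result is that, for fixed algorithmic parameters and a starting point supplied with the instance, it is NP-hard to tell the two extreme behaviors apart. In one, there is a run in which every step has length one. In the other, every run needs $\Omega(n)$ iterations, which is the order of the bound in [15]. The least number of iterations is therefore NP-hard to approximate within a factor of order $n$, and so is the longest step available at a given point. The NT scaling is within a factor $O(n)$ of the best in both senses, so both results are sharp up to a constant factor.

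Earlier lower bounds concern the worst-case number of iterations in LP. Todd and Ye [22] proved a bound of order $n^{1/3}$ for a broad class of long-step methods. Other bounds come from central paths with many turns [2,10]. Allamigeon et al. [3] gave an LP method that is within a factor $O(n^{1.5}\log n)$ of the best piecewise linear trajectory in the large neighborhood. None of these results addresses the choice of scaling, which has no effect in LP.

The closest analogues of our theorem concern pivot rules. Finding a shortest monotone path on a polytope is NP-hard [9], even for simple polytopes [6], and so is approximating one within any constant factor [7]. We know of no earlier hardness result for the choice of scaling.

Two ingredients of the proof have precedents. We use MAX-CUT to show that a linear system with coefficients ranging over intervals is hard to analyze. This idea goes back to Poljak and Rohn [19]; see also [4] for the encoding of cuts by bilinear forms. We also use many similar constraints to steer a few variables, as in [10]. The main work here is to turn a constant gap for MAX-CUT into a gap of order $n$ that persists over $\Omega(n)$ adaptively chosen steps.

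Section 2 puts the search direction in a normal form. Section 3 recalls the algorithm and states the main results. The central one, Theorem 3.1, is proved in Section 4. Section 5 gives consequences that need no complexity assumption, and Section 6 discusses limitations.

### 1.1. Notation and terminology

We write $A\bullet B=\operatorname{tr}A^TB$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The maximum norm and its induced matrix norm are both denoted by $\|\cdot\|_\infty$. The symmetric and skew-symmetric parts of $A$ are $\operatorname{sym}A$ and $\operatorname{skew}A$. We set

$$J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad J'=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

"Block diagonal" always refers to consecutive $2\times2$ blocks, and $\mathcal B$ is the set of positive definite block-diagonal matrices. Polynomial time refers to the Turing model.

## 2. The SDP problem and a normal form for the direction

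Let $C,A_1,\dots,A_m$ be symmetric $n\times n$ matrices, with the $A_i$ linearly independent. We consider the pair

$$\min\{C\bullet X:\ A_i\bullet X=b_i\ \ \forall i,\ X\succeq0\},\qquad \max\Big\{b^Ty:\ S=C-\sum_i y_iA_i\succeq0\Big\}.$$

Let $(X,S,y)$ be strictly feasible, and let $\mu=X\bullet S/n$ and $\sigma\in(0,1)$. For $P\succ0$ put $H_P(A)=\operatorname{sym}(PAP^{-1})$. The direction with scaling $P$ solves

$$H_P(\Delta X\,S+X\,\Delta S)=\sigma\mu I-H_P(XS),\tag{2.1}$$

$$\Delta S=-\sum_i\Delta y_iA_i,\qquad A_i\bullet\Delta X=0\quad\forall i.\tag{2.2}$$

The commutative class is $\mathcal P(X,S)=\{P\succ0:\ P^2XS=SXP^2\}$. For its members, (2.1)–(2.2) has a unique solution [15].

Define

$$Y=S^{1/2}XS^{1/2},\quad T=S^{-1/2}P^2S^{-1/2},\quad D_X=S^{1/2}\Delta X\,S^{1/2},\quad D_S=S^{-1/2}\Delta S\,S^{-1/2}.$$

Choosing $P\succ0$ is the same as choosing $T\succ0$. The NT, HKM, dual HKM and AHO directions correspond to $T=Y^{-1/2}$, $I$, $Y^{-1}$ and $S^{-1}$, respectively. For symmetric $D$, let $\mathcal G(D)$ be the unique solution $Z$ of the Lyapunov equation

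$$TZ+ZT=TYD+DYT.\tag{2.3}$$

This solution is symmetric and depends linearly on $D$.

**Proposition 2.1.** *We have $P\in\mathcal P(X,S)$ if and only if $TY=YT$. For every $P\succ0$, Eq. (2.1) is equivalent to*

$$Y+D_X=\sigma\mu I-\mathcal G(D_S).\tag{2.4}$$

**Proof.** For the first claim, multiply $P^2XS=SXP^2$ on both sides by $S^{-1/2}$. Eq. (2.1) says that $P^2A+A^TP^2=0$, where $A=\Delta X\,S+X\Delta S+XS-\sigma\mu I$. The same multiplication turns this into $TN+N^TT=0$ with $N=YD_S-(\sigma\mu I-Y-D_X)$. That is (2.3) with $D=D_S$ and $Z=\sigma\mu I-Y-D_X$. □

## 3. The algorithm and main results

For $\gamma\in(0,1)$, the large neighborhood $\mathcal N(\gamma)$ is the set of strictly feasible points with $\lambda_{\min}[XS]\ge\gamma\mu$. An *instance* consists of rational SDP data and a rational point $(X^0,S^0,y^0)\in\mathcal N(\gamma)$. The algorithm of [15] has parameters $\gamma,\sigma\in(0,1)$ and $L>1$. As in [15], they do not depend on $n$.

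**Algorithm-CC.** For $k=0,1,\dots$, while $\mu_k>2^{-L}\mu_0$:

1. Select $P^k\in\mathcal P(X^k,S^k)$ and solve (2.1)–(2.2).
2. Move along the solution by the largest $\alpha_k\in[0,1]$ for which the whole segment lies in $\mathcal N(\gamma)$.

Since $\Delta X\bullet\Delta S=0$, a step of length $\alpha$ with any scaling changes $\mu$ to

$$\mu(\alpha)=(1-\alpha+\alpha\sigma)\mu.\tag{3.1}$$

Every run therefore takes at least

$$K=\lceil L/\log_2(1/\sigma)\rceil$$

iterations. Let OPT be the least number of iterations of Algorithm-CC on an instance, over all choices of scalings.

Our lower bounds allow more freedom than Algorithm-CC does. A *commutative run* uses scalings $P^k\in\mathcal P(X^k,S^k)$ and any steps $\alpha_k\in[0,1]$ that keep the iterates in $\mathcal N(\gamma)$. A *block run* is defined in the same way, but with scalings $P^k\in\mathcal B$ for which (2.1)–(2.2) is solvable.

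**Theorem 3.1.** *Let $\gamma,\sigma\in(0,1)$ be rational. There is a rational $c>0$, depending only on $\gamma$ and $\sigma$, with the following property. For each fixed $L>1$, it is NP-hard to distinguish between the following two cases, for instances with block-diagonal data and diagonal $X^0,S^0$.*

*(a) There is a diagonal $P^0\in\mathcal P(X^0,S^0)$ such that $P^0$, followed by arbitrary scalings in $\mathcal B$, gives $K$ steps of length one whose segments lie in $\mathcal N(\gamma)$. In particular, using NT scalings after $P^0$ shows that $\mathrm{OPT}=K$.*

*(b) Every commutative run and every block run satisfies*

$$\alpha_0+\dots+\alpha_{k-1}\le\frac{k}{2cn}\qquad\text{for all }k\le cn.\tag{3.2}$$

*In particular, $\mu_k\ge\mu_0/2$ for all $k\le cn$, and $\mathrm{OPT}>cn$.*

The proof is given in Section 4. The instances it produces satisfy $cn\ge K$. We first derive the consequences for approximation.

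**Theorem 3.2.** *Fix rational $\gamma,\sigma\in(0,1)$ and $L>1$, and let $c$ be as in Theorem 3.1. Let $\alpha^*$ be the supremum of the first step length of Algorithm-CC over $P^0\in\mathcal P(X^0,S^0)$.*

*(i) With NT scalings, Algorithm-CC takes $O(n)\cdot\mathrm{OPT}$ iterations, and its first step has length $\Omega(\alpha^*/n)$.*

*(ii) Unless P = NP, no polynomial-time algorithm computes, for every instance, a number between $\mathrm{OPT}$ and $(cn/K)\,\mathrm{OPT}$. In particular, none outputs a complete run whose length is in that range.*

*(iii) Unless P = NP, no polynomial-time algorithm computes, for every instance, a rational matrix $P^2$ with $P\in\mathcal P(X^0,S^0)$ whose step has length at least $\alpha^*/(cn)$.*

**Proof.** By Theorem 3.1 and Lemma 3.1 of [15], NT steps have length $\Omega(1/n)$ and the NT run ends within $O(nL)$ iterations. Since $\alpha^*\le1$ and $\mathrm{OPT}\ge K$, this gives (i).

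A number as in (ii) is at most $cn$ in case (a) and exceeds $cn$ in case (b).

For (iii), a rational $P^2$ determines the direction through a rational linear system. The point at step length $1/(cn)$ lies in $\mathcal N(\gamma)$ in case (a), but not in case (b), by (3.2) with $k=1$. Membership means $X\succ0$ and $S\succeq\gamma\mu X^{-1}$, which can be tested in polynomial time. □

## 4. Technical results and the proof of Theorem 3.1

We start with some properties of $\mathcal G$ that hold for all scalings.

**Lemma 4.1.** *Let $Y,T\succ0$, let $D$ be symmetric, and put $N=YD-\mathcal G(D)$.*

*(i) We have $TN+N^TT=0$ and $\operatorname{tr}N=0$. If $YD=DY$, then $N=0$.*

*(ii) If the matrices are $2\times2$ and $Y$ has eigenvalues $\bar\lambda\pm\delta$ with $\delta\ge0$, then*

$$\|\mathcal G(D)-\bar\lambda D\|_F\le\delta\,(\|D\|_F+|\operatorname{tr}D|).$$

*(iii) If $Y=\operatorname{diag}(\lambda_1,\lambda_2)$ and $T=\operatorname{diag}(1-s,s)$, then $\mathcal G(J)=((1-s)\lambda_1+s\lambda_2)J$.*

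**Proof.** The first identity restates (2.3). It shows that $T^{1/2}NT^{-1/2}$ is skew-symmetric, so $\operatorname{tr}N=0$ and $\operatorname{tr}N^2\le0$. The rest of (i), and (iii), follow by substitution in (2.3).

For (ii), let $Y_0=Y-\bar\lambda I$, so that $Y_0^2=\delta^2I$. Then

$$\mathcal G(D)-\bar\lambda D=\operatorname{sym}(Y_0D)-\operatorname{sym}N,\qquad \operatorname{skew}N=\operatorname{skew}(Y_0D).$$

The inequality $\operatorname{tr}N^2\le0$ says that $\|\operatorname{sym}N\|_F\le\|\operatorname{skew}N\|_F$. If $\operatorname{tr}D=0$, then $\operatorname{sym}(Y_0D)$ is a multiple of $I$ and is orthogonal to $\operatorname{sym}N$. In that case

$$\|\mathcal G(D)-\bar\lambda D\|_F^2\le\|\operatorname{sym}(Y_0D)\|_F^2+\|\operatorname{skew}(Y_0D)\|_F^2=\delta^2\|D\|_F^2.$$

For general $D$, split off $\frac12(\operatorname{tr}D)I$ and use $\mathcal G(I)-\bar\lambda I=Y_0$. □

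We reduce from MAX-CUT and write mc for the size of a maximum cut. Berman and Karpinski [5] proved that there is a constant $\varepsilon\in(0,1/3]$ for which the following problem is NP-hard.

> Given a graph $(V,E)$ of maximum degree three with $\ell$ edges, and an integer $t\in[\ell/2,\ell]$, distinguish $\mathrm{mc}\ge t+\varepsilon\ell$ from $\mathrm{mc}\le t-\varepsilon\ell$.

We delete isolated vertices and orient the edges arbitrarily. By taking disjoint copies, we may assume that $\ell$ exceeds any given constant. Put $R=\lceil\sqrt\ell\,\rceil$, so that $\ell\le R^2\le4\ell$.

**Conventions.** The construction uses two small positive rationals. The first, $\eta$, is an absolute constant fixed in Lemma 4.3. The second, $\beta$, is chosen small enough in terms of $\gamma$ and $\sigma$. Finally, $\ell$ is taken large enough in terms of $\gamma,\sigma,\beta$ and $L$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\gamma$ and $\sigma$, and not on $\beta$, $L$, the graph or the scalings. Estimates for vectors and matrices indexed by the graph are in $\|\cdot\|_\infty$.

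**The construction.** The dual variables are $y=(\xi,z,\zeta)$, where $\xi=(u,v,w)\in\mathbb R^V\times\mathbb R^E\times\mathbb R^E$ and $z,\zeta\in\mathbb R$. Define a vector $a$ by

$$a^T\xi=\sum_{e\in E}(v_e-\theta w_e),\qquad\theta=\frac{\eta t}{60\ell}.$$

The slack $S$ is a block-diagonal affine function of $y$, and this function defines $C$ and the $A_i$. Its blocks and those of $X^0$ are as follows.

| Block | Dual slack | Block of $X^0$ |
|---|---|---|
| one *switch* for each $i\in V$ | $I+u_iJ$ | see below |
| two *switches* for each $e=(i,j)\in E$ | $I+(v_e\pm\eta(u_i-u_j))J$ | see below |
| one *anchor* for each $i\in V$ | $I+(u_i-\beta)J'$ | $I$ |
| one *anchor* for each $e\in E$ | $I+(w_e-\beta)J'$ | $I$ |
| the *fuse*, with index $*$ | $I+(z/R-a^T\xi/R^2)J'$ | $R^2I$ |
| the *sensor*, with index $\circ$ | $\begin{pmatrix}1&z\\z&\zeta\end{pmatrix}$ | $\gamma I$ |
| $n_0$ *padding* blocks | $I$ | $\pi I$ |

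There are $\ell'\le4\ell$ switches. On the $j$th one we set

$$X^0_j=\operatorname{diag}(2+\beta j/\ell',\ 3+\beta j/\ell').$$

The starting dual point is $\xi=0$, $z=0$, $\zeta=1$, and we set $b_i=A_i\bullet X^0$.

Let $\Sigma$ be the sum of $X_r^0\bullet S_r^0-2$ over all blocks other than the padding. Then $0<\Sigma\le28\ell$. We take

$$n_0=\Big\lceil\frac{28\ell}{1-\gamma}\Big\rceil,\qquad \pi=1-\frac{\Sigma}{2n_0}\in\Big[\frac{1+\gamma}2,\,1\Big).$$

With these choices $\mu_0=1$, $n=\Theta(\ell)$, and the starting point lies in $\mathcal N(\gamma)$. The map $y\mapsto S$ is injective, so the $A_i$ are independent. The instance is rational and computable in polynomial time.

The roles of the blocks are these. The scaling sets one coefficient of the Newton system at each switch, roughly anywhere in $[2,3]$. The quantity $a^T\Delta\xi$ can be made to vanish when the graph has a large cut. When the graph has only small cuts, the fuse forces $z$ to move at a speed of order $\sqrt n$, and the curved boundary of the sensor block limits the average step to order $1/n$. After one full step, the primal fuse block shrinks by a factor of order $n$, and the coupling becomes harmless.

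We call switches and anchors *network blocks*. On these blocks and on the fuse we write $S_r=I+\phi_rJ_r$, with $J_r\in\{J,J'\}$. Over the network blocks, $\phi=B\xi+\phi^0$ for a matrix $B$ of full column rank with $\|B\|_\infty,\|B^T\|_\infty=O(1)$. Moreover,

$$-B^T\phi^0=\beta f,$$

where $f$ has entries $1$ in the $u$ and $w$ coordinates and $0$ in the $v$ coordinates. We also have $\|a\|_\infty\le1$ and $\|a\|_1\le2\ell$.

Put $x_r=\frac12J_r\bullet X_r$ on the network blocks, and $\nu=J'\bullet X_*/(2R^2)$. The primal constraints read

$$B^Tx=\nu a,\qquad (X_\circ)_{12}=-R\nu,\qquad (X_\circ)_{22}=\gamma.\tag{4.1}$$

The commutative class can contain scalings that couple different blocks. The next lemma shows when this coupling has no effect. Call the anchors, the fuse and the padding *plain*. A point of $\mathcal N(\gamma)$ is *structured* if $X$ is block diagonal and its plain blocks are diagonal. A structured point is *separated* if, for each switch and for the sensor, the corresponding block of $Y$ shares no eigenvalue with any other block.

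**Lemma 4.2.** *At a structured point the following hold.*

*(i) For $P\in\mathcal B$, Eq. (2.4) splits into blocks. The matrix $\Delta X$ is block diagonal and its plain blocks are diagonal.*

*(ii) If the point is separated, every $P\in\mathcal P(X,S)$ gives the same direction as some member of $\mathcal B\cap\mathcal P(X,S)$.*

**Proof.** If $T$, $Y$ and $D_S$ are block diagonal, so is the solution of (2.3). On a plain block it equals $YD_S$, by Lemma 4.1(i). This proves (i).

In (ii), $TY=YT$ gives $T_{rr'}Y_{r'}=Y_rT_{rr'}$. By separation, $T_{rr'}=0$ for $r\ne r'$ unless both blocks are plain. On the union of the plain blocks, $Y$ and every admissible $D_S$ are diagonal, so $\mathcal G(D_S)=YD_S$ there for any $T$. We may therefore replace that part of $T$ by the identity. □

We next connect the network to cuts. For a vector $h$ of positive weights on the network blocks, define

$$M(h)=B^T\operatorname{diag}(h)B,\qquad\Phi(h)=a^TM(h)^{-1}f.$$

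Let $\mathcal H$ be the set of $h$ with $h_r=1$ on the anchors and $h_r\in[2,3]$ on the switches.

**Lemma 4.3.** *For a small enough absolute constant $\eta$, and with $g=\eta\varepsilon/120$, the following hold.*

*(i) If $h$ and $h'$ have entries in $[1/2,4]$, then $\|M(h)^{-1}\|_\infty\le4$. Also $M(h)^{-1}-M(h')^{-1}=O(\|h-h'\|_\infty)$ and $\Phi(h)-\Phi(h')=O(\ell\,\|h-h'\|_\infty)$.*

*(ii) If $\mathrm{mc}\le t-\varepsilon\ell$, then $\Phi\le-g\ell$ throughout $\mathcal H$. If $\mathrm{mc}\ge t+\varepsilon\ell$, then $\Phi\ge g\ell$ somewhere in $\mathcal H$.*

*(iii) If $h\in\mathcal H$ is constant on the switches, then $\Phi(h)=-\theta\ell\le-g\ell$.*

**Proof.** The implied constants in this proof are absolute and do not depend on $\eta$. Because degrees are bounded, $M(h)$ differs by $O(\eta)$ from its value at $\eta=0$, which is diagonal with entries at least $1/2$. For small $\eta$ this gives the bound on $M(h)^{-1}$. The other claims in (i) follow from the identity

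$$M(h)^{-1}-M(h')^{-1}=M(h)^{-1}\big(M(h')-M(h)\big)M(h')^{-1}.$$

Now let $h\in\mathcal H$, and denote its switch weights by $h_i$ and $h_e^\pm$. The solution of $M(h)(u,v,w)=f$ satisfies

$$w_e=1,\qquad u_i=\frac1{1+h_i}+O(\eta),\qquad v_e=\eta\psi_e(u_i-u_j),\quad\text{where }\psi_e=\frac{h_e^--h_e^+}{h_e^-+h_e^+}.$$

If the switch weights are equal, then $v=0$. Since $\theta\ge\eta/120$, this proves (iii). In general,

$$\Phi(h)=\eta\sum_{e=(i,j)}\psi_e\Big(\frac1{1+h_i}-\frac1{1+h_j}\Big)-\frac{\eta t}{60}+O(\eta^2\ell).$$

The numbers $\psi_e$ range independently over $[-1/5,1/5]$, and the numbers $1/(1+h_i)$ over $[1/4,1/3]$. Maximizing the sum over $\psi$ leaves a convex function on $[1/4,1/3]^V$. Its maximum is attained at a vertex of this cube and equals $\mathrm{mc}/60$. Hence

$$\max_{\mathcal H}\Phi=\frac{\eta}{60}(\mathrm{mc}-t)+O(\eta^2\ell).$$

Choosing $\eta$ so that the error is at most $g\ell$ proves (ii). □

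Consider now a structured point and a scaling in $\mathcal B$. For a network block or the fuse, define

$$U_r=S_r^{-1/2}J_rS_r^{-1/2}=\frac{J_r-\phi_rI}{1-\phi_r^2},\qquad h_r=\tfrac12\,U_r\bullet\mathcal G_r(U_r),\qquad\omega_r=\frac{\phi_r}{1-\phi_r^2}.$$

On this block $D_S=\Delta\phi_r\,U_r$. Taking the inner product of (2.4) with $\frac12U_r$ gives

$$\tfrac12J_r\bullet(X_r+\Delta X_r)=-\sigma\mu\,\omega_r-h_r\Delta\phi_r.\tag{4.2}$$

For $|\phi_r|\le1/2$ we have $\frac12\|U_r\|_F^2=1+O(\phi_r^2)$ and $\operatorname{tr}U_r=O(|\phi_r|)$. Lemma 4.1(ii) then yields

$$\operatorname{dist}\big(h_r,\ [\lambda_{\min}[Y_r],\lambda_{\max}[Y_r]]\big)=O\big(|\phi_r|\,\lambda_{\max}[Y_r]\big).\tag{4.3}$$

From now on $h$ and $\omega$ denote the vectors of these numbers over the network blocks, and $M=M(h)$.

The sensor satisfies a similar relation, with bounds that do not depend on the size of $z$.

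**Lemma 4.4.** *Suppose that $Y_\circ$ has eigenvalues $\bar\lambda\pm\delta$ with $0\le\delta\le\bar\lambda/10$. Then the sensor block of (2.4), together with $(\Delta X_\circ)_{22}=0$, determines $\Delta\zeta$ from $\Delta z$, and gives*

$$(\Delta X_\circ)_{12}=\rho-h_\circ\Delta z,\qquad\text{with }\ \gamma/2\le h_\circ\le2\gamma,\quad\rho=O(\delta/\sqrt\mu).\tag{4.4}$$

**Proof.** Drop the index $\circ$. Put $p=\zeta-z^2$ and

$$F=\begin{pmatrix}1&0\\z&\sqrt p\end{pmatrix},$$

so that $S=FF^T$. After conjugating by the orthogonal matrix $S^{-1/2}F$, we may take $Y=F^TXF$, $D_X=F^T\Delta X\,F$ and $D_S=F^{-1}\Delta S\,F^{-T}$. Then

$$Y_{22}=\gamma p,\qquad D_S=\begin{pmatrix}0&d_1\\d_1&d_2\end{pmatrix},\qquad d_1=\frac{\Delta z}{\sqrt p},\qquad d_2=\frac{\Delta\zeta-2z\Delta z}{p}.$$

The condition $(\Delta X)_{22}=0$ is equivalent to $(D_X)_{22}=0$, and it implies $(D_X)_{12}=\sqrt p\,(\Delta X)_{12}$. Apply Lemma 4.1(ii) to $J$ and to $\operatorname{diag}(0,1)$. The $(2,2)$ and $(1,2)$ entries of (2.4) become

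$$\begin{aligned}0&=\sigma\mu-Y_{22}-\bar\lambda\big(\epsilon_1d_1+(1+\epsilon_2)d_2\big),\\ \sqrt p\,(\Delta X)_{12}&=-Y_{12}-\bar\lambda\big((1+\epsilon_3)d_1+\epsilon_4d_2\big),\end{aligned}\tag{4.5}$$

where $|\epsilon_i|\le2\delta/\bar\lambda\le1/5$. Eliminating $d_2$ gives the equation in (4.4), with

$$h_\circ=\frac{\bar\lambda}{p}\Big(1+\epsilon_3-\frac{\epsilon_1\epsilon_4}{1+\epsilon_2}\Big),\qquad\rho=-\frac1{\sqrt p}\Big(Y_{12}+\frac{\epsilon_4(\sigma\mu-Y_{22})}{1+\epsilon_2}\Big).$$

The bounds follow from $|Y_{12}|\le\delta$ and $\gamma\mu\le\bar\lambda-\delta\le\gamma p\le\bar\lambda+\delta$. □

The whole Newton system now reduces to one scalar equation. Let $\nu^+$ be the value of $\nu$ at $X+\Delta X$.

**Lemma 4.5.** *Suppose that $h>0$, $h_*>0$ and the hypothesis of Lemma 4.4 holds. Put $q=-\sigma\mu M^{-1}B^T\omega$. Then (2.1)–(2.2) has a unique solution, and it satisfies*

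$$\Delta\xi=q-\nu^+M^{-1}a,\qquad(\Delta X_\circ)_{12}=-R(\nu^+-\nu),\qquad\Delta z=\frac{\rho+R(\nu^+-\nu)}{h_\circ},\tag{4.6}$$

$$\Big(\frac{R^2}{h_*}+\frac1{h_\circ}+\frac{a^TM^{-1}a}{R^2}\Big)\nu^+=\frac{a^Tq}{R^2}+\frac{\nu}{h_\circ}-\frac{\rho}{Rh_\circ}-\frac{\sigma\mu\,\omega_*}{h_*}.\tag{4.7}$$

**Proof.** Eq. (2.4) determines $\Delta X$ from $\Delta y$, so it remains to impose (4.1) on $X+\Delta X$. By (4.2) on the network blocks and Lemma 4.4, these conditions give (4.6) and determine $\Delta\zeta$. On the fuse, (4.2) reads

$$R^2\nu^+=-\sigma\mu\,\omega_*-h_*\big(\Delta z/R-a^T\Delta\xi/R^2\big).$$

Substituting (4.6) and dividing by $h_*$ gives (4.7). The coefficient of $\nu^+$ is positive, so the solution exists and is unique. □

We first treat graphs with only small cuts. At a structured point put

$$\Psi=X_\circ\bullet S_\circ-2\gamma\mu.$$

Then $\Psi\ge0$, and the eigenvalues of $Y_\circ$ lie in $[\gamma\mu,\gamma\mu+\Psi]$. We say that a structured point is *near the start* if each of the following is at most $\beta^2$:

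- $|\mu-1|$, $\Psi$ and $\|X_*-X_*^0\|/R^2$;
- $\|S_r-S_r^0\|$ for every block except the sensor;
- $\|X_r-X_r^0\|$ for every block except the sensor and the fuse.

At such a point, (4.3) and Lemma 4.4 give, for every $P\in\mathcal B$,

$$\operatorname{dist}_\infty(h,\mathcal H)=O(\beta),\qquad h_*=R^2(1+O(\beta)),\qquad \nu,\ \rho,\ \omega_*,\ \omega-\phi^0=O(\beta^2).\tag{4.8}$$

If $\mathrm{mc}\le t-\varepsilon\ell$, then (4.8) and Lemma 4.3 imply, for small $\beta$, that

$$\Phi(h)\le-g\ell/2.\tag{4.9}$$

**Lemma 4.6.** *At a point near the start, let $P\in\mathcal B$ satisfy (4.9). Then*

$$\Delta X_\circ\bullet\Delta S_\circ\le-c_1\beta^2R^2,$$

*where $c_1>0$ depends only on $\gamma$ and $\sigma$. Moreover, $\Delta X_*=O(R^2)$, and all other blocks of $\Delta X$ and $\Delta S$ outside the sensor are $O(1)$.*

**Proof.** By (4.8), $q=\sigma\beta M^{-1}f+O(\beta^2)$. Thus $q=O(\beta)$ and

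$$a^Tq/R^2=\sigma\beta\,\Phi(h)/R^2+O(\beta^2)=-\Theta(\beta).$$

The other terms on the right of (4.7) are $O(\beta^2)$, and the coefficient on the left is $\Theta(1)$. Hence $\nu^+=-\Theta(\beta)$ and $\nu^+-\nu=-\Theta(\beta)$. By (4.6), $(\Delta X_\circ)_{12}=\Theta(\beta R)$ and $\Delta z=-\Theta(\beta R)$. Since $(\Delta S_\circ)_{11}=(\Delta X_\circ)_{22}=0$,

$$\Delta X_\circ\bullet\Delta S_\circ=2(\Delta X_\circ)_{12}\,\Delta z=-\Theta(\beta^2R^2).$$

Eq. (4.6) also gives $\Delta\xi=O(\beta)$ and $\Delta\phi_*=O(\beta)$. The remaining bounds follow from (2.4) and Lemma 4.1(ii). □

**Lemma 4.7.** *If $\mathrm{mc}\le t-\varepsilon\ell$, then every commutative run and every block run satisfies (3.2), with $c>0$ depending only on $\gamma$ and $\sigma$.*

**Proof.** Put

$$\tau_k=\sum_{j<k}\alpha_j,\qquad\chi_k=\sum_{j<k}\alpha_j^2,\qquad k^*=\tfrac12c_1\beta^6R^2.$$

Call an iterate *good* if it is near the start and, in a commutative run, also separated. We show by induction that, for $0\le k\le k^*$, iterate $k$ is good and $\tau_k\le\beta^4k/k^*$.

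Suppose that all iterates before the $k$th are good. By Lemma 4.2, we may assume that their scalings lie in $\mathcal B$, and that they are still commutative if the run is. Iterate $k$ is then structured, and Lemma 4.6 applies to all earlier steps.

*Step lengths.* Take traces in the sensor block of (2.4) and use Lemma 4.1(i). This gives

$$X_\circ\bullet\Delta S_\circ+S_\circ\bullet\Delta X_\circ=2\sigma\mu-X_\circ\bullet S_\circ.$$

Together with (3.1), we obtain for $j<k$

$$\begin{aligned}\Psi_{j+1}&=(1-\alpha_j)\Psi_j+2\alpha_j\sigma(1-\gamma)\mu_j+\alpha_j^2\,\Delta X_\circ\bullet\Delta S_\circ\\&\le\Psi_j+2\alpha_j-c_1\beta^2R^2\alpha_j^2.\end{aligned}$$

Since $\Psi_0=0$, summation yields

$$\Psi_k+c_1\beta^2R^2\chi_k\le2\tau_k.\tag{4.10}$$

Now $\Psi_k\ge0$, and $\tau_k^2\le k\chi_k$ by the Cauchy–Schwarz inequality. Therefore

$$\tau_k\le\frac{2k}{c_1\beta^2R^2}=\frac{\beta^4k}{k^*}\le\beta^4,\qquad\chi_k=O(\beta^2/R^2).\tag{4.11}$$

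*Nearness.* By (3.1), (4.10) and Lemma 4.6, every quantity in the definition of nearness is $O(\tau_k)=O(\beta^4)$ at iterate $k$. For small $\beta$, each is at most $\beta^2$.

*Separation.* Suppose that the run is commutative. At iterate $k$, the eigenvalues of the blocks of $Y$ are located as follows:

- those of the sensor are at most $\gamma+\beta^2$;
- those of the anchors and the padding lie in $[(1+\gamma)/2-O(\beta),\,1+O(\beta)]$;
- each switch has one eigenvalue $2+O(\beta)$ and one eigenvalue $3+O(\beta)$;
- those of the fuse are at least $R^2/2$.

It remains to show that two switches cannot share their smaller eigenvalue or their larger one.

Consider an earlier step, of length $\alpha\le\beta^4$, on one switch. The new product of the primal and dual blocks is similar to

$$(Y+\alpha D_X)(I+\alpha D_S)=(1-\alpha)Y+\alpha\sigma\mu I+\alpha N+\alpha^2D_XD_S,$$

where $N=YD_S-\mathcal G(D_S)$. Use an orthonormal basis that diagonalizes both $Y$ and $T$. In this basis $TN+N^TT=0$ forces $N_{11}=N_{22}=0$. The displayed matrix thus has diagonal entries $(1-\alpha)\lambda_i+\alpha\sigma\mu+O(\alpha^2)$, which differ by at least $1/2$, and off-diagonal entries $O(\alpha)$. By the quadratic formula, its eigenvalues are

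$$\lambda_i^+=(1-\alpha)\lambda_i+\alpha\sigma\mu+O(\alpha^2),\qquad i=1,2.$$

The difference $d$ between corresponding eigenvalues of two switches therefore obeys $d^+=(1-\alpha)d+O(\alpha^2)$. Initially $|d|\ge\beta/\ell'\ge\beta/(4R^2)$. By (4.11), at iterate $k$ we have

$$|d|\ge(1-\tau_k)\frac{\beta}{4R^2}-O(\chi_k)\ge\frac{\beta/8-O(\beta^2)}{R^2}>0.$$

This completes the induction.

Since $R^2=\Theta(n)$, we can choose a rational $c>0$, depending only on $\gamma$ and $\sigma$, with $cn\le k^*$. Then (3.2) follows from (4.11). □

We now treat graphs with a large cut, using the following test for a full step. Suppose that a block satisfies

$$\text{either}\quad D_S=0,\qquad\text{or}\quad\lambda_{\max}[Y_r]\le4\mu\ \text{ and }\ D_S=O(\beta).\tag{4.12}$$

Then $\mathcal G(D_S)=O(\beta\mu)$ by Lemma 4.1(ii). For $\alpha\in[0,1]$, Eq. (2.4) gives

$$Y+\alpha D_X\succeq\big((1-\alpha)\gamma+\alpha\sigma-O(\alpha\beta)\big)\mu I,\qquad I+\alpha D_S\succeq(1-O(\alpha\beta))I.$$

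Both matrices are positive definite. The eigenvalues of their product are at least

$$\gamma\mu(\alpha)+\alpha\mu\big(\sigma(1-\gamma)-O(\beta)\big)\ge\gamma\mu(\alpha).$$

So such a block satisfies the neighborhood condition along the entire full step. If also $S_r=I+O(\beta)$, then (2.4) gives

$$X_r+\Delta X_r=\sigma\mu\,(I+O(\beta)).\tag{4.13}$$

**Lemma 4.8.** *If $\mathrm{mc}\ge t+\varepsilon\ell$ and $\ell$ is large enough, then case (a) of Theorem 3.1 holds.*

**Proof.** We write $o(1)$ for a quantity that tends to zero as $\ell\to\infty$ with $\gamma,\sigma,\beta,K$ fixed, uniformly over graphs and scalings. We prove by induction on $k=1,\dots,K$ that the first $k$ steps are full, so that $\mu_k=\sigma^k$, and that iterate $k$ is structured and satisfies

$$\|\xi\|_\infty\le5\beta,\qquad\|X_r/\mu_k-I\|\le\sqrt\beta\quad\text{on the network blocks and the fuse},\tag{4.14}$$

$$X_\circ=\operatorname{diag}(\mu_k,\gamma)+o(1),\qquad S_\circ=\operatorname{diag}(1,\mu_k/\gamma)+o(1).\tag{4.15}$$

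*The first step.* On the $j$th switch take $T_j=\operatorname{diag}(1-s_j,s_j)$ with $s_j\in[\beta,1-\beta]$. On all other blocks take $T_r=Y_r^{-1/2}$. All matrices involved are diagonal, so this defines a diagonal $P^0\in\mathcal P(X^0,S^0)$.

By Lemma 4.1(iii), the $j$th switch has weight $2+\beta j/\ell'+s_j$. The anchors have weight $1+O(\beta)$. As $s$ varies, $h$ therefore comes within $O(\beta)$ of every point of $\mathcal H$. By Lemma 4.3, $\Phi(h)$ takes both signs. By continuity, we can fix $s$ with $\Phi(h)=0$.

At the start $\nu=\rho=\omega_*=0$ and

$$q=\frac{\sigma\beta}{1-\beta^2}M^{-1}f.$$

Thus $a^Tq=0$, and Lemma 4.5 gives

$$\nu^+=0,\qquad\Delta z=0,\qquad\Delta\xi=q,\qquad\Delta\phi_*=0.$$

Since $\|q\|_\infty\le5\beta$, every block except the sensor satisfies (4.12).

On the sensor, $Y=\gamma I$ and $S=I$, so

$$\Delta X_\circ=\operatorname{diag}(\sigma-\gamma,0),\qquad\Delta S_\circ=\operatorname{diag}(0,\sigma/\gamma-1).$$

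Along the step, the product of the sensor blocks is $((1-\alpha)\gamma+\alpha\sigma)I\succeq\gamma\mu(\alpha)I$. The step is therefore full. At its end (4.15) holds with no error term, and (4.14) follows from (4.13).

*Later steps.* Assume (4.14)–(4.15) for some $k<K$. Put $\mu=\mu_k$ and take any $P\in\mathcal B$. On the network blocks and the fuse we have $\phi_r=O(\beta)$, so (4.3) gives $h_r=\mu(1+O(\sqrt\beta))$. Let $M_1=B^TB$. By Lemma 4.3(i), $\mu M^{-1}=M_1^{-1}+O(\sqrt\beta)$. Since $B^T\omega=M_1\xi-\beta f+O(\beta^3)$, we obtain

$$q=-\sigma\xi+\sigma\beta M_1^{-1}f+O(\beta^{3/2}).$$

By (4.15), $Y_\circ=\mu I+o(1)$, so Lemma 4.4 applies with $\rho=o(1)$. By (4.14), $\nu=O(\mu/R^2)$. The right side of (4.7) is $O(1)$, while the coefficient on the left is now at least $R^2/(2\mu)$. Hence $\nu^+=O(\mu/R^2)$, and (4.6) gives

$$\Delta\xi=q+O(R^{-2}),\qquad\Delta z=o(1).$$

For small $\beta$ and large $\ell$, it follows that

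$$\|\xi+\Delta\xi\|_\infty\le5(1-\sigma)\beta+4\sigma\beta+O(\beta^{3/2})+O(R^{-2})\le5\beta.$$

Also $\Delta\xi=O(\beta)$ and $\Delta\phi_*=O(\beta)$. Every block except the sensor thus satisfies (4.12), and (4.13) gives (4.14) after a full step.

On the sensor, all the $\epsilon_i$ in (4.5) are $o(1)$. Hence $d_1=o(1)$ and $d_2=\sigma-1+o(1)$. By (2.4), $D_X=\operatorname{diag}((\sigma-1)\mu,0)+o(1)$. Uniformly in $\alpha\in[0,1]$, we therefore have

$$X_\circ+\alpha\Delta X_\circ=\operatorname{diag}(\mu(\alpha),\gamma)+o(1),\qquad S_\circ+\alpha\Delta S_\circ=\operatorname{diag}(1,\mu(\alpha)/\gamma)+o(1).$$

Their product is $\mu(\alpha)I+o(1)$. Since $\gamma<1$ and $\mu(\alpha)\ge\sigma^K$, the sensor satisfies the neighborhood condition along the whole step once $\ell$ is large. The step is full, and (4.15) holds at its end. □

**Proof of Theorem 3.1.** Fix $\eta$ as in Lemma 4.3. Then fix $\beta$ small enough for the finitely many estimates above, and take $c$ from Lemma 4.7. None of these choices involves $L$.

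Given $L$ and an instance of the MAX-CUT problem, take enough disjoint copies for the lemmas to apply and for $cn\ge K$ to hold. A constant number of copies suffices. Build the SDP instance described above. If $\mathrm{mc}\ge t+\varepsilon\ell$, Lemma 4.8 gives case (a). If $\mathrm{mc}\le t-\varepsilon\ell$, Lemma 4.7 gives (3.2). In that case (3.1) shows that, for $k\le cn$,

$$\mu_k\ge(1-\alpha_0-\dots-\alpha_{k-1})\mu_0\ge\mu_0/2>2^{-L}\mu_0.$$

This is case (b). □

## 5. Other results

Applying the construction to simple graphs gives lower bounds that need no complexity assumption. The first shows that the four standard directions can all lose a factor of order $n$ on the same instance.

**Theorem 5.1.** *Fix rational $\gamma,\sigma\in(0,1)$ and $L>1$. For arbitrarily large $n$, there are instances with $\mathrm{OPT}=K$ on which (3.2) holds for every run that uses, at each iteration, one of the NT, HKM, dual HKM and AHO directions.*

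**Proof.** Take a matching with an even number $\ell$ of edges, and $t=\ell/2$. Then $\mathrm{mc}=\ell$, so $\mathrm{OPT}=K$ by Lemma 4.8.

For each of the four directions, the weight $h_r$ of a switch is a smooth function of $(X_r,\phi_r)$, and this function is the same for all switches. Near the start, its argument is within $O(\beta)$ of $(\operatorname{diag}(2,3),0)$. Hence $h$ is within $O(\beta)$ of a point of $\mathcal H$ that is constant on the switches. Parts (i) and (iii) of Lemma 4.3 now give (4.9).

The proof of Lemma 4.7 uses its hypothesis on mc only through (4.9), so it applies to these block runs. □

The second shows that, for fixed $L$, no way of selecting commutative scalings improves the order of the bound in [15], however much computation it uses.

**Theorem 5.2.** *Fix rational $\gamma,\sigma\in(0,1)$. For arbitrarily large $n$, there are instances on which every commutative run and every block run needs more than $cn$ iterations to reduce $\mu$ below $\mu_0/2$.*

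**Proof.** Take disjoint triangles and $t=\ell$. Then $\mathrm{mc}=2\ell/3\le t-\varepsilon\ell$, and Lemma 4.7 applies. □

Finally, the hardness does not depend on badly conditioned scalings. Let $\hat x_i$ and $\hat s_i$ be the eigenvalues of $PXP$ and $P^{-1}SP^{-1}$ in a common eigenbasis. By Eq. (5.4) of [15], $\kappa_\infty$ is the supremum, over the run, of the ratio between the largest and the smallest of the numbers $(\hat x_i+\hat x_j)/(\hat s_i+\hat s_j)$.

**Proposition 5.3.** *In Lemma 4.8, the run that uses $P^0$ and then NT scalings has $\kappa_\infty\le2/\beta^2$. This bound depends only on $\gamma$ and $\sigma$.*

**Proof.** For NT scalings the ratio is $1$. At the first step, each of the numbers above lies between the extreme values of $\hat x_i/\hat s_i=T_{ii}^2Y_{ii}$. These values lie in $[2\beta^2,4]$ on the switches and equal $1$ elsewhere. □

Theorem 3.2(ii) therefore remains true if OPT is taken only over runs with $\kappa_\infty\le2/\beta^2$. The analysis of [15] gives all such runs the same $O(nL)$ bound.

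## 6. Concluding remarks

Monteiro and Zhang showed that the NT scaling is the best choice for their analysis. Theorem 3.2 gives a sense in which it is best that does not depend on any analysis. For fixed parameters and starting points in the large neighborhood, it is within a factor $O(n)$ of the best sequence of commutative scalings, and no polynomial-time algorithm guarantees a factor of smaller order unless P = NP.

The results have the following limits.

- They concern exact directions and a fixed centering parameter, and the constant $c$ is very small.
- The gap is $K$ against $cn$, which is sharp in $n$ for each fixed $L$. We do not prove a gap of $K$ against $cnL$ as $L$ grows.
- The starting point is far from central. It lies on the boundary of $\mathcal N(\gamma)$, and the fuse has eigenvalues of order $n\mu_0$. We do not know whether the same hardness holds for runs that start on the central path.
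- The lower bound covers all commutative runs and all block runs. It does not cover noncommutative scalings that couple different blocks.
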